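\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Cost of a Reserve Price in Search among Chain Stores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the chain store version of Stahl's model, a searcher meets sellers with probability proportional to their size and never samples a chain twice. Her optimal rule need not have a reserve price, but the model assumes one. This paper measures what the assumption costs her, for given independent price distributions and with every visit charged. The best reserve price raises her expected outlay by a factor of at most 2 if sellers have equal size, and at most 3 if larger sellers are stochastically more expensive. In general no constant bound holds. When sizes differ by a factor of at most $\kappa$, the worst case is asymptotic to $\sqrt{\kappa\ln\kappa/8}$ as $\kappa\to\infty$, and to $\sqrt{\kappa/e}$ if prices have no mass points. For the rule that looks only one visit ahead, the worst case against rules with the same information is exactly $1+\kappa$.
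\end{abstract}

\section{Introduction}

Identical goods sell at different prices \cite{PWZ}, and retail chains tend to charge nearly the same price in all their stores \cite{DG}. Stahl's model \cite{Stahl} explains the first fact by costly sequential search. Kuniavsky \cite{K12} adds the second. In his model each seller owns several stores with a common price. A searcher picks stores at random, but skips every chain whose price she has already seen.

Once sellers use different price distributions, each visit changes the pool of sellers that remain. A searcher may then rationally reject one price and accept a higher one, as Example 2.1 of \cite{K12} shows. That paper proceeds with two simplifications. Searchers use a single reserve price, and their rationality is tested by looking one visit ahead.

The present paper asks how much a searcher loses through each simplification. The loss is the ratio of her expected outlay (price plus the cost of all visits) to the smallest possible one. Prices are drawn independently from given distributions, and the largest seller is at most $\kappa$ times the size of the smallest. There are four results.
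\begin{enumerate}
\item With sellers of equal size, Stahl's formula applied to the pooled price distribution gives a reserve price that loses a factor of at most 2. For this formula the bound is sharp.
\item If larger sellers are stochastically more expensive, some reserve price loses a factor of at most 3, whatever the sizes.
\item Looking one visit ahead loses a factor of at most $1+\kappa$ against rules with the same information. This is sharp for every $\kappa$.
\item For arbitrary distributions, the worst loss of the best reserve price is asymptotic to $\sqrt{\kappa\ln\kappa/8}$ as $\kappa\to\infty$. Without mass points it is asymptotic to $\sqrt{\kappa/e}$.
\end{enumerate}

The fourth is the main result. Together with the first, it shows that different price distributions cause only a bounded loss, and that unequal sizes are what makes the loss unbounded. No upper bound depends on the number of sellers, the search cost or the range of prices. The second result covers all the equilibrium price profiles described in \cite{K12}, since there the smallest sellers give the discounts. So that paper's main prediction also limits the cost of its reserve price assumption.

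Earlier work in consumer search asks whether a reserve price is exactly optimal. Rothschild \cite{Roth} and Rosenfield and Shapiro \cite{RS} give conditions for this when the searcher learns about the price distribution. Kuniavsky \cite{K14} gives a condition under which all equilibria with asymmetric sellers have a reserve price. Astorne-Figari and Yankelevich \cite{AY} solve a duopoly with unequal sampling probabilities. I know of no earlier bound on the loss from a reserve price when sellers are sampled by size.

Related questions arise in optimal stopping. Thresholds that vary from seller to seller are optimal if the searcher chooses the order of visits \cite{Weitz}, or if the order is fixed and known \cite{BFLL}. Chawla et al.\ \cite[Lemma 3.1]{CGTTZ} give a randomized, history dependent rule that is within a factor $e/(e-1)$ of the best stopping point for every price sequence. The large losses found here therefore come from holding the threshold fixed. For selection without recall or search costs, single thresholds are studied by Samuel-Cahn \cite{SC} for rewards and by Li and Wu \cite{LW} for costs. The proof of the first result uses Samuel-Cahn's device of splitting a payoff into a threshold and an excess.

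Section 2 sets up the model and treats equal sizes. Section 3 contains the second and third results, and Section 4 the fourth. Examples and a discussion follow. The proofs of the theorems are in the appendix.

\section{Model}

A \emph{market} has $n\ge2$ sellers and a search cost $c>0$. Seller $i$ has size $w_i\in[1,\kappa]$ and draws a price $p_i$ from a distribution $F_i$. Prices are independent, nonnegative and bounded. The original model, with equal sizes, is the case $\kappa=1$.

The searcher visits sellers one at a time. The next seller is drawn from those not yet visited, with probability proportional to size. She makes at least one visit, and when she stops she buys at the lowest price seen.

\subsection{Reserve Price and Knowledge}

A \emph{rule} decides after each visit whether to stop. It may use the identities and prices of the sellers visited, and it may randomize. The \emph{reserve price} $r\ge0$ is the rule that stops at the first price at most $r$, or after all $n$ visits if there is no such price.

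Under the anonymous knowledge of \cite{K12}, the searcher knows which distributions are in use but not who uses them. This makes no difference to the bounds on reserve prices. The upper bounds hold against rules that see identities, and the lower bounds use only rules that see prices alone.

\subsection{Search Structure}

For a rule $\tau$, let $a_i$ be the probability that it visits seller $i$, and let $A=\sum_i a_i$ be the expected number of visits. Let $X$ be the price paid and $Y=\E X$. The \emph{outlay} of the rule is
\[
C(\tau)=cA+Y.
\]
Its minimum over all rules is denoted $C^*$ and is attained, by backward induction. For the reserve price $r$, write $b_i(r)$, $B(r)$ and $C(r)$ in place of $a_i$, $A$ and $C(\tau)$. Note that whether a rule visits $i$ is independent of $p_i$.

\begin{remark}
In \cite{Stahl,K12} the first visit is free. Charging for it adds $c$ to every outlay and changes no decision. With a free first visit, an upper bound $C\le\rho C^*$ below reads $C\le\rho C^*+(\rho-1)c$, and the lower bounds remain valid.
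\end{remark}

It is standard \cite{Gordon} to generate the order of visits by independent exponential clocks, where the clock of seller $i$ has rate $w_i$. Put $f_i(t)=1-e^{-w_it}$ and $q_i=F_i(r)$. Then
\begin{equation}\label{eq:b}
b_j(r)=\int_0^\infty\prod_{i\ne j}\bigl(1-q_if_i(t)\bigr)\,df_j(t),
\qquad \sum_j q_jb_j(r)\le1.
\end{equation}
The inequality holds because the sum is the probability that some price is at most $r$.

Rules are always compared on the same order and the same prices. The reserve price $r$ pays either at most $r$ or the lowest price in the market. Hence, for every rule $\tau$,
\begin{equation}\label{eq:paid}
\text{the price paid under $r$ is at most }\max(r,X).
\end{equation}

\subsection{Results}

With a common price distribution, Stahl's reserve price solves $\E(z-p)^+=c$. A searcher may ignore the differences between sellers and apply this formula to the pooled distribution.

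\begin{theorem}\label{thm:equal}
Suppose all sellers have equal size, and let $z$ solve $\frac1n\sum_i\E(z-p_i)^+=c$. Then $C(z)\le2C^*$. For this choice of $z$, no constant smaller than 2 works in all such markets.
\end{theorem}

All the upper bounds rest on the following lemma, which holds for arbitrary sizes. It says that a rule cannot reach one seller often without also paying for visits to the others.

\begin{lemma}\label{lem:pair}
Fix a rule. For $i\ne j$, let $a_{ij}$ be the probability that it visits $i$ while $j$ is still unvisited. Then $w_ja_{ij}=w_ia_{ji}$, and for every $i$
\begin{equation}\label{eq:pair}
A\ge a_i\Bigl(1+\sum_{j\ne i}\frac{w_j}{w_i+w_j}\Bigr).
\end{equation}
This also holds for rules that may make no visit. Further, fix $r$ and put $q_i=F_i(r)$, $h=\sum_iw_iq_i$ and $\sigma=\Pr(X\le r)$. Then for every $j$
\begin{equation}\label{eq:success}
\sigma\le a_j+\sum_{i\ne j}q_ia_{ij}\le a_j\Bigl(1+\frac h{w_j}\Bigr).
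\end{equation}
\end{lemma}

\begin{proof}
Whenever the rule draws a seller while $i$ and $j$ are both unvisited, their chances are in the ratio $w_i:w_j$. Summing over the draws gives $w_ja_{ij}=w_ia_{ji}$. A rule that visits $i$ visits the earlier of $i$ and $j$, so
\[
a_i\le a_{ij}+a_{ji}=\frac{w_i+w_j}{w_j}\,a_{ji}\le\frac{w_i+w_j}{w_j}\,a_j.
\]
Solving for $a_j$ and summing gives \eqref{eq:pair}.

If $X\le r$, then either $j$ is visited, or some $i\ne j$ with $p_i\le r$ is visited while $j$ is unvisited. This gives the first inequality in \eqref{eq:success}. The second follows from $a_{ij}\le a_jw_i/w_j$.
\end{proof}

\section{Extended Model}

Now let the sizes differ.

\subsection{Difference between Models}

With equal sizes, every position in the order is equally likely to hold any seller. With chains, large sellers tend to come early and small ones late. If the large sellers are expensive, the searcher's prospects tend to improve as she goes on. If they are cheap, her prospects tend to worsen. The first case is the one that arises in \cite{K12}.

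\begin{definition}
A market is \emph{ordered} if $w_i<w_j$ implies $F_i(p)\ge F_j(p)$ for all $p$.
\end{definition}

Sellers of equal size need not be comparable. The price profiles in Theorems 1--3 of \cite{K12} are all ordered.

\subsection{Results}

\begin{theorem}\label{thm:ordered}
In every ordered market, the reserve price $r=C^*$ satisfies $C(r)\le3C^*$.
\end{theorem}

The other simplification behaves differently. Suppose the searcher remembers the prices she has seen, and possibly also the sizes or identities of the sellers. Let $y$ be the lowest price so far. The \emph{one-step rule} continues exactly when a seller remains and
\[
\E\bigl[(y-p_{\rm next})^+\mid\text{her history}\bigr]>c.
\]
If $y$ is the highest possible price, this is the test used in \cite{K12}, up to the treatment of ties.

\begin{theorem}\label{thm:onestep}
In every market, the outlay of the one-step rule is at most $1+\kappa$ times that of any rule with the same information. For each $\kappa\ge1$ no smaller factor works, even in ordered markets with deterministic prices.
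\end{theorem}

\section{Large Chains with Sales}

It remains to treat markets in which large chains may be the cheap ones. Let
\[
\rho(\kappa)=\sup\frac{\inf_rC(r)}{C^*},
\]
where the supremum is over all markets with sizes in $[1,\kappa]$. The reserve price is thus chosen optimally for each market. Let $\rho_0(\kappa)$ be the same supremum over markets in which no $F_i$ has a mass point.

\begin{theorem}\label{thm:main}
As $\kappa\to\infty$,
\[
\rho(\kappa)=(1+o(1))\sqrt{\frac{\kappa\ln\kappa}8},
\qquad
\rho_0(\kappa)=(1+o(1))\sqrt{\frac\kappa e}.
\]
Moreover, $\rho_0(\kappa)\le\sqrt{\kappa/e}+8\kappa^{1/4}$ for every $\kappa\ge1$.
\end{theorem}

Both upper bounds come from one inequality, Lemma \ref{lem:price}. Up to smaller terms, it bounds the product of a reserve price's expected search expense and its expected purchase price by $\kappa(C^*)^2/(4e)$. Without mass points the search expense varies continuously with $r$, and the two factors can be balanced. With mass points it may jump over the point of balance, and the worst jump produces the logarithm.

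\begin{remark}\label{rem:coin}
The bound $\sqrt{\kappa/e}+8\kappa^{1/4}$ also holds with mass points if the searcher may accept a price exactly equal to $r$ with a probability of her choice, independently at each seller. This is shown in Appendix C.2.
\end{remark}

\section{Examples}

\subsection{Original Model Example}\label{ex:equal}

Let all sizes be equal. One seller charges 0 and the other $n-1$ charge $nc$. Then $z=nc$, so the searcher buys at once and $C(z)=c+(n-1)c=nc$. Searching until the price 0 appears costs $(n+1)c/2$. The ratio tends to 2, which proves the last claim of Theorem \ref{thm:equal}.

\subsection{Extended Model Example}\label{ex:onestep}

Take one seller of size 1 with price 0, and $K$ chains of size $\kappa$ with price $y=((K-1)\kappa+1)c$. After a first visit to a chain, one more visit saves exactly $c$ in expectation. The one-step rule therefore always buys at once, and its outlay is asymptotic to $K\kappa c$ as $K\to\infty$. Each chain precedes the small seller with probability $\kappa/(1+\kappa)$, so searching until the price 0 appears costs $c+K\kappa c/(1+\kappa)$. The ratio tends to $1+\kappa$, which proves the last claim of Theorem \ref{thm:onestep}.

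A similar loss occurs when sellers best respond. Let a fraction $\mu\in(0,1)$ of consumers be shoppers, who buy at the lowest price, and let the searchers use a reserve price $P$. Take $K$ chains of size $\kappa$ that charge $P$, and two sellers of size 1 that use
\[
F(p)=1-\frac s\mu\Bigl(\frac Pp-1\Bigr)\quad\text{on }\Bigl[\frac{sP}{s+\mu},P\Bigr],
\qquad s=\frac{1-\mu}{K\kappa+2}.
\]
This is a profile of the form in Theorem 2 of \cite{K12}. A small seller earns $sP$ throughout the support. A chain that moves to a price $p$ in the support earns at most $\kappa sp+s(P-p)\le\kappa sP$. Prices outside the support are no better.

The mean of $F$ is $m=P(s/\mu)\ln(1+\mu/s)<P$. Choose $P$ so that $P-m=((K-1)\kappa+2)c/2$. Then a second visit never saves more than $c$ in expectation, and buying at once passes the one-step test. Yet searching until a price below $P$ appears costs only $m+c+K\kappa c/(\kappa+2)$. As $K\to\infty$ we have $m/P\to0$, and the ratio of the two outlays tends to $(\kappa+2)/2$.

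\subsection{Example with a Sale}\label{ex:sale}

Take $N$ sellers of size 1 with price $x$, and one chain of size $\kappa$. The chain charges 0 with probability $1-\varepsilon$, and $2x$ otherwise. Put $c=1/N$ and let $N\to\infty$. A small seller precedes the chain with probability $s=1/(1+\kappa)$. Choose $x=s+\sqrt s$ and $\varepsilon=\sqrt s/(1+\sqrt s)$.

In the limit, a reserve price $r\ge x$ costs $x$. A reserve price $r<x$ visits every seller when the chain has no sale, and costs $(1-\varepsilon)s+\varepsilon(1+x)=x$. Searching until the chain is found costs $s+\varepsilon x=2s$. Therefore
\[
\rho(\kappa)\ge\frac{1+\sqrt{1+\kappa}}2\qquad\text{for every }\kappa\ge1.
\]

\section{Discussion}

\subsection{Structure of the Loss}

The two simplifications fail in opposite ways. The one-step rule stops too early. It ignores that a visit to an expensive chain removes many stores from the pool. This error is large in ordered markets, so the one-step test alone cannot certify an equilibrium with chains.

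A reserve price fails because it cannot give up. In Example \ref{ex:sale} the searcher should look for the chain's sale and settle for the regular price if there is none. A low reserve price then sends her through all the small stores, while a high one never lets her reach the sale.

\subsection{Future Research}

The distributions behind the lower bounds of Theorem \ref{thm:main} are given, and I do not claim that they arise in equilibrium. It would be useful to know how much of the loss survives in a pricing game where large chains have lower, random costs. The exact worst loss of the best reserve price is also open in the bounded cases. By Example \ref{ex:sale} with $\kappa=1$, it lies between $(1+\sqrt2)/2$ and 2 for equal sizes, and between $(1+\sqrt2)/2$ and 3 for ordered markets.

\appendix

\section{Original Model Proofs}

The bound in Theorem \ref{thm:equal} follows from the next two lemmas. Take all $w_i=1$. Put $I_i=\E(z-p_i)^+$, so that $\sum_iI_i=nc$. Put $q_i=F_i(z)$ and $D=\E(\min_ip_i-z)^+$.

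\begin{lemma}
$C(z)\le\frac{n+1}n\,z+D$.
\end{lemma}

\begin{proof}
Let $S(u)=\prod_i(1-q_iu)$ and $J=\int_0^1S(u)\,du$. By \eqref{eq:b},
\[
b_j(z)=\int_0^1\prod_{i\ne j}(1-q_iu)\,du\ge J,
\qquad
B(z)-nJ=-\int_0^1uS'(u)\,du=J-S(1)\le J.
\]
The expected price paid is $z-\sum_ib_i(z)I_i+D$. Hence
\[
C(z)\le c(n+1)J+z-ncJ+D=z+cJ+D.
\]
Let $Q=\sum_iq_i$. Since $S(u)\le e^{-Qu}$, we have $J\le1/Q$. Since $I_i\le zq_i$, we have $nc\le zQ$. Thus $cJ\le z/n$.
\end{proof}

\begin{lemma}
Every rule satisfies $C(\tau)\ge\frac{n+1}{2n}\,z+D$.
\end{lemma}

\begin{proof}
Let $G=\E(z-X)^+\le z$. By \eqref{eq:pair}, $a_i\le2A/(n+1)$. So $G\le\sum_ia_iI_i\le2ncA/(n+1)$. Also $Y\ge z-G+D$. Therefore
\[
C(\tau)\ge z-G+\frac{n+1}{2n}\,G+D\ge\frac{n+1}{2n}\,z+D.\qedhere
\]
\end{proof}

\section{Extended Model Proofs}

\subsection{Ordered Markets}

\begin{lemma}\label{lem:ordered}
In an ordered market, $B(r)\Pr(X\le r)\le2A$ for every rule and every $r$.
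\end{lemma}

\begin{proof}
Put $q_i=F_i(r)$, $b_i=b_i(r)$ and $g_i=b_i/w_i$. Any two sellers can be labelled so that $w_i\le w_j$ and $q_i\ge q_j$. By \eqref{eq:b},
\[
g_i=\int_0^\infty e^{-(w_i+w_j)t}\bigl[1+(1-q_j)(e^{w_jt}-1)\bigr]\prod_{k\ne i,j}\bigl(1-q_kf_k(t)\bigr)\,dt.
\]
The formula for $g_j$ has $i$ in place of $j$ inside the square bracket, so $g_i\ge g_j$. Hence $q_ig_j+q_jg_i\le q_ig_i+q_jg_j$ for every pair.

Multiply the first inequality in \eqref{eq:success} by $b_j$ and sum over $j$. The weights $w_ja_{ij}$ are symmetric in $i$ and $j$, so
\begin{align*}
\sigma B(r)&\le A+\sum_{i\ne j}w_ja_{ij}\,q_ig_j
\le A+\sum_{i\ne j}w_ja_{ij}\,q_ig_i\\
&=A+\sum_iq_ib_i\sum_{j\ne i}a_{ji}\le2A.
\end{align*}
The last step uses $a_{ji}\le a_j$ and \eqref{eq:b}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ordered}]
Take an optimal rule, so that $r=C^*=cA+Y$. By Markov's inequality, $\sigma=\Pr(X\le r)\ge cA/r>0$. Lemma \ref{lem:ordered} and \eqref{eq:paid} give
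\[
C(r)\le\frac{2cA}\sigma+r\sigma+Y.
\]
The right side is convex in $\sigma\in[cA/r,1]$. It equals $3r$ at the left endpoint, and $2cA+r+Y\le3r$ at the right endpoint.
\end{proof}

\subsection{The One-Step Rule}

\begin{proof}[Proof of Theorem \ref{thm:onestep}]
Identify a rule with its number of visits. Let $\theta$ be the one-step rule and $\tau$ any rule with the same information. By averaging, we may take $\tau$ to be nonrandomized. Put $\tau'=\max(\tau,\theta)$. Each visit made after $\tau$ and up to $\theta$ saves more than $c$ in conditional expectation. Hence $C(\tau')\le C(\tau)$.

Consider the moment when $\theta$ stops, with lowest price $y$. Put $k=1+\kappa$. We show that, given the searcher's history, the expected remaining outlay of $\tau'$ is at least $y/k$. This is clear if no seller remains. Otherwise condition also on the identities of the visited sellers. Let $U$ be the set of remaining sellers, $W=\sum_{i\in U}w_i$, and
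\[
v=\frac1{cW}\sum_{i\in U}w_i\,\E(y-p_i)^+.
\]
Since $\theta$ stops, the mean of $v$ given the searcher's own history is at most 1.

The continuation of $\tau'$ is a rule on $U$. Let $a_i'$ be its visit probabilities, $A'$ their sum, and $G\le y$ its expected reduction in price. As $w_i+w_j\le kw_i$, inequality \eqref{eq:pair} gives $a_i'\le kw_iA'/W$. Thus
\[
G\le\sum_{i\in U}a_i'\,\E(y-p_i)^+\le kvcA'.
\]
The remaining outlay $y-G+cA'$ is therefore at least $y$ if $kv\le1$, and at least $y/(kv)$ otherwise. Since $k\ge2$ and $1/v\ge2-v$, in both cases it is at least $y(2-v)/k$. Averaging over $v$ proves the claim.

It follows that $C(\tau)\ge C(\tau')\ge\E[c\theta+y/k]\ge C(\theta)/k$. Sharpness was shown in Example \ref{ex:onestep}.
\end{proof}

\section{Large Chains with Sales}

This appendix proves Theorem \ref{thm:main}.

\subsection{Visits and Prices}

Fix a market and an optimal rule, so that $C^*=cA+Y$. Note that $A\ge1$ and $cAY\le(C^*)^2/4$. For a given $r$, let $q_i$, $h$ and $\sigma$ be as in Lemma \ref{lem:pair}. Put
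\[
t_0=\kappa^{-3/4},\qquad T=\kappa t_0=\kappa^{1/4},\qquad\kappa'=1+\kappa+2\kappa^{3/4},
\]
and define
\[
S_r(t)=\prod_i\bigl(1-F_i(r)f_i(t)\bigr),\qquad
L(r)=\sum_j\int_{t_0}^\infty S_r(t)\,df_j(t).
\]
Thus $S_r(t)$ is the probability that no price at most $r$ has appeared by clock time $t$. The quantity $L(r)$ approximates the expected number of visits made after $t_0$ under the reserve price $r$. By \eqref{eq:b}, $L(r)\le B(r)$.

\begin{lemma}\label{lem:visits}
If $\sigma>0$, then
\[
B(r)\le1+\frac{(1+T)A}\sigma+L(r),\qquad
n\le\frac{(1+h)A}\sigma,\qquad
L(r)\le n\,e^{-ht_0/(1+T)}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:b}, $b_j(r)-\int_0^\infty S_r\,df_j\le q_jb_j(r)$, and these terms sum to at most 1. For $t\le t_0$ we have $f_i(t)\ge w_it/(1+w_it)\ge w_it/(1+T)$. Hence
\begin{equation}\label{eq:early}
S_r(t)\le e^{-ht/(1+T)}\qquad(t\le t_0).
\end{equation}
Together with \eqref{eq:success}, this gives
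\[
\int_0^{t_0}S_r\,df_j\le\frac{w_j}{w_j+h/(1+T)}\le(1+T)\frac{w_j}{w_j+h}\le\frac{(1+T)a_j}\sigma.
\]
Summing over $j$ proves the first bound. The second holds because \eqref{eq:success} gives $a_j\ge\sigma/(1+h)$ for every $j$. The third follows from $L(r)\le nS_r(t_0)$ and \eqref{eq:early}.
\end{proof}

\begin{lemma}\label{lem:price}
The expected price paid under the reserve price $r$ is at most $r+Y$. If $L(r)>A$, it is also at most
\[
Y+\frac{\kappa'AY}{e\,(L(r)-A)}.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:paid}. For the second, put
\[
m_i=\E\bigl[p_i\mathbf 1\{p_i\le r\}\bigr]=\int_0^r\bigl(F_i(r)-F_i(x)\bigr)\,dx.
\]
If $X\le r$, the reserve price buys at a price at most $r$ from a seller whom the optimal rule also visits. If $X>r$, it pays at most $X$. Its expected price is therefore at most $Y+\sum_ia_im_i$.

By \eqref{eq:pair}, $a_i\le(1+w_i)A/n$. Also
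\[
\frac{1+w_i}{f_i(t_0)}\le(1+w_i)\Bigl(1+\frac1{w_it_0}\Bigr)\le\kappa'.
\]
With $\Delta(x)=\sum_if_i(t_0)\bigl(F_i(r)-F_i(x)\bigr)$, it follows that
\begin{equation}\label{eq:delta}
\sum_ia_im_i\le\frac{\kappa'A}n\sum_if_i(t_0)m_i=\frac{\kappa'A}n\int_0^r\Delta(x)\,dx.
\end{equation}

It remains to bound $\Delta(x)$ for $0\le x<r$. For $t\ge t_0$,
\[
\frac{1-F_i(r)f_i(t)}{1-F_i(x)f_i(t)}\le1-\bigl(F_i(r)-F_i(x)\bigr)f_i(t)\le e^{-(F_i(r)-F_i(x))f_i(t_0)}.
\]
Multiplying over $i$ and integrating gives $L(x)\ge L(r)e^{\Delta(x)}$.

On the other hand, if $X\le x$, the reserve price $x$ stops no later than the optimal rule. Otherwise it makes at most $n$ visits. So $L(x)\le B(x)\le A+n\Pr(X>x)$. Using $e^\Delta\ge1$ and $e^\Delta\ge e\Delta$, we obtain
\[
n\Pr(X>x)\ge L(r)e^{\Delta(x)}-A\ge\bigl(L(r)-A\bigr)\,e\,\Delta(x).
\]
Integrate over $x$, use $\int_0^r\Pr(X>x)\,dx\le Y$, and substitute in \eqref{eq:delta}.
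\end{proof}

\subsection{Upper Bound without Mass Points}

Put $\beta=\frac12\sqrt{\kappa/e}$, $\ell=A+\beta C^*/c$ and $r_0=2C^*$. For $r\ge r_0$, Markov's inequality gives $\sigma\ge\Pr(X<r)\ge1/2$. If also $L(r)\le\ell$, then Lemma \ref{lem:visits} gives
\begin{equation}\label{eq:expense}
cB(r)\le(4+2T)cA+\beta C^*.
\end{equation}

Suppose $L(r_0)\le\ell$. The expected price under $r_0$ is at most $2C^*+Y$, so $C(r_0)\le(\beta+6+2T)C^*$.

Suppose instead $L(r_0)>\ell$. Without mass points $L$ is continuous, and $L(r)\le B(r)=1<\ell$ for large $r$. So $L(r)=\ell$ for some $r>r_0$. By Lemma \ref{lem:price}, the expected price under $r$ is at most
\[
Y+\frac{\kappa'cAY}{e\beta C^*}\le Y+\frac{\kappa'}{2\sqrt{e\kappa}}\,C^*\le Y+(\beta+T)C^*.
\]
Adding \eqref{eq:expense} gives $C(r)\le(2\beta+4+3T)C^*$. Since $T\ge1$, in both cases the ratio is at most $\sqrt{\kappa/e}+8\kappa^{1/4}$.

For Remark \ref{rem:coin}, toss one coin for each seller in advance. In Lemmas \ref{lem:pair}, \ref{lem:visits} and \ref{lem:price}, replace the event $p_i\le r$ by the event that $p_i$ is accepted, and $F_i(r)$ by its probability. Replace $X\le r$ by the event that the optimal rule sees an accepted price. If that event fails then $X\ge r$, so the proofs go through and $\sigma\ge\Pr(X<r)$ still holds. Varying the acceptance probability fills each jump of $L$, so the value $\ell$ is again attained.

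\subsection{Upper Bound with Mass Points}

Put $R=\sqrt{\kappa\ln\kappa/8}$ and $r=RC^*$. Let $\kappa$ be large, so that $\sigma\ge1-1/R\ge1/2$. All error terms below depend only on $\kappa$.

Suppose $L(r)\le(1+\sqrt\kappa)A$. By Lemma \ref{lem:visits}, $cB(r)=O(\sqrt\kappa)C^*$. The expected price is at most $r+Y$. Hence $C(r)\le(1+o(1))RC^*$.

Suppose instead $L(r)>(1+\sqrt\kappa)A$. By Lemma \ref{lem:price}, the expected price is $O(\sqrt\kappa)C^*$. Put $\lambda=h/\kappa$. The last two bounds of Lemma \ref{lem:visits} give
\[
\sqrt\kappa\,A<2(1+\kappa\lambda)A\,e^{-\lambda T/(1+T)},
\qquad\text{so}\qquad
e^{\lambda T/(1+T)}<2\sqrt\kappa\,(1+\lambda).
\]
Hence $\lambda\le(\frac12+o(1))\ln\kappa$. The bound on $n$ in that lemma now gives $n\le(\frac12+o(1))A\kappa\ln\kappa$. As in the proof of Lemma \ref{lem:price}, $B(r)\le A+n\Pr(X>r)\le A+nY/r$. Therefore
\[
cB(r)\le C^*+\Bigl(\frac12+o(1)\Bigr)\kappa\ln\kappa\,\frac{cAY}{RC^*}
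\le C^*+(1+o(1))\frac{\kappa\ln\kappa}{8R}\,C^*.
\]
Since $\kappa\ln\kappa/(8R)=R$, again $C(r)\le(1+o(1))RC^*$.

\subsection{Lower Bounds}

Both constructions have $N$ small sellers of size 1, some chains of size $\kappa$, and $c=1/N$. We first let $N\to\infty$ with everything else fixed. Visiting all sellers costs at least 1. Now suppose a rule stops at a clock time $\zeta$ that depends only on the clocks and prices of the chains. It visits each small seller with probability $\E(1-e^{-\zeta})\le\E\zeta$. So in the limit its expected search expense is at most $\E\zeta$.

\begin{lemma}
$\rho(\kappa)\ge(1-o(1))\sqrt{\kappa\ln\kappa/8}$.
\end{lemma}

\begin{proof}
For large $\kappa$ put
\[
\varepsilon=\Bigl(\frac{\kappa\ln\kappa}2\Bigr)^{-1/2},\qquad
\lambda=\ln\frac1\varepsilon,\qquad
K=\lceil\lambda^2\rceil,\qquad
q=1-e^{-\lambda/K}.
\]
Then $(1-q)^K=\varepsilon$ and $Kq\sim\lambda\sim\frac12\ln\kappa$. The small sellers charge $\varepsilon$. There are $K$ chains, each charging 0 with probability $q$ and $2\varepsilon$ otherwise.

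A reserve price $r<\varepsilon$ visits all sellers with probability at least $\varepsilon$. A reserve price $r\ge\varepsilon$ pays $\varepsilon$ whenever the first seller is small, which has probability tending to 1 as $N\to\infty$. So in the limit $\inf_rC(r)\ge\varepsilon$.

Consider the rule that stops at the first price 0, or at the $K$th price $2\varepsilon$. In the limit its expected price is $\varepsilon^2$. After $k$ chains have appeared, the mean wait for the next is $1/((K-k)\kappa)$. Hence
\[
\kappa\,\E\zeta=\sum_{k=0}^{K-1}\frac{(1-q)^k}{K-k}
\le\frac1{Kq}+\frac2{(Kq)^2}+K\sqrt\varepsilon=\frac{1+o(1)}\lambda.
\]
Here we used $1/(K-k)\le1/K+2k/K^2$ for $k\le K/2$, and $(1-q)^k\le\sqrt\varepsilon$ for $k>K/2$. Since $1/(\kappa\lambda)\sim\varepsilon^2$, the outlay of this rule is at most $(2+o(1))\varepsilon^2$. The ratio is at least $(1-o(1))/(2\varepsilon)$, as claimed.
\end{proof}

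\begin{lemma}
$\rho_0(\kappa)\ge(1-o(1))\sqrt{\kappa/e}$.
\end{lemma}

\begin{proof}
Fix an integer $K\ge8$ and $\eta\in(0,1)$. Put
\[
x=\frac1{\sqrt{e\kappa}},\qquad\varepsilon=\frac{ex}K,\qquad\delta=\varepsilon^{1/K},
\]
so that $\varepsilon x=1/(K\kappa)$. There are three kinds of seller.
\begin{itemize}
\item $K$ \emph{sale chains}. Each price is uniform on $[0,\eta/(K\kappa)]$ with probability $1-\delta$, and uniform on $[3x,4x]$ otherwise.
\item $K$ \emph{steady chains}, with prices uniform on $[x,(1+\eta)x]$.
\item $N$ small sellers, with prices uniform on $[5x,6x]$.
\end{itemize}

Fix a reserve price $r$. Let $\gamma$ be the probability that a steady chain's price is at most $r$, and put $d=K\gamma$. The number $Z$ of steady chains with such a price is binomial with parameters $K$ and $\gamma$. With probability $\E[Z/(Z+K)]$ one of them precedes all the sale chains, and then the searcher pays at least $x$. If $Z'$ is binomial with parameters $K-1$ and $\gamma$, Jensen's inequality gives
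\[
\E\frac Z{Z+K}=d\;\E\frac1{Z'+1+K}\ge\frac d{d+1+K}.
\]
If $\gamma<1$, then $r<2x$, and the searcher visits all sellers with probability at least $\varepsilon(1-\gamma)^K$. So for every $r$,
\[
C(r)\ge\varepsilon\varphi_K,\qquad
\varphi_K=\min_{0\le d\le K}\Bigl[\Bigl(1-\frac dK\Bigr)^K+\frac{Kd}{e(d+1+K)}\Bigr].
\]
For $d\ge3$ the second term alone is at least $2/e$. On $[0,3]$ the bracket converges uniformly to $e^{-d}+d/e\ge2/e$ as $K\to\infty$. Hence $\liminf_K\varphi_K\ge2/e$.

Consider the rule that stops at the first price below $x$, or once it has seen $2K$ prices below $5x$, that is, all the chains. The first sale chain appears at mean time $1/(K\kappa)$. With probability $1-\delta$ the rule stops there. Otherwise it stops by the time the last chain appears, which has mean at most $2K/\kappa$ and is independent of the prices. So $\E\zeta\le(1+2K^2\delta)/(K\kappa)$. The expected price is at most
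\[
\frac\eta{K\kappa}+\varepsilon(1+\eta)x=\frac{1+2\eta}{K\kappa}.
\]
Since $\varepsilon K\kappa=\sqrt{e\kappa}$, we obtain
\[
\rho_0(\kappa)\ge\frac{\sqrt{e\kappa}\;\varphi_K}{2+2\eta+2K^2\delta}.
\]
Divide by $\sqrt\kappa$ and let $\kappa\to\infty$, so that $\delta\to0$. Then let $\eta\to0$ and $K\to\infty$. This gives $\liminf\rho_0(\kappa)/\sqrt\kappa\ge1/\sqrt e$.
\end{proof}

These two lemmas and the upper bounds of C.2 and C.3 prove Theorem \ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{AY} C. Astorne-Figari and A. Yankelevich. Consumer search with asymmetric price sampling. \emph{Economics Letters} 122 (2014), 331--333.

\bibitem{BFLL} S. Boodaghians, F. Fusco, P. Lazos and S. Leonardi. Pandora's box problem with order constraints. arXiv:2002.06968 (2020).

\bibitem{CGTTZ} S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos and R. Zhang. Pandora's box with correlations: learning and approximation. arXiv:1911.01632 (2019).

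\bibitem{DG} S. DellaVigna and M. Gentzkow. Uniform pricing in U.S. retail chains. \emph{Quarterly Journal of Economics} 134 (2019), 2011--2084.

\bibitem{Gordon} L. Gordon. Successive sampling in large finite populations. \emph{Annals of Statistics} 11 (1983), 702--706.

\bibitem{K12} S. Kuniavsky. Consumer search with chain stores. arXiv:1205.5982 (2012).

\bibitem{K14} S. Kuniavsky. Reserve price in search models. Munich Discussion Paper 2014-7 (2014).

\bibitem{LW} H. Li and X. Wu. Minimization prophet inequality with bounded costs. arXiv:2609.06464 (2026).

\bibitem{PWZ} J. Pratt, D. Wise and R. Zeckhauser. Price differences in almost competitive markets. \emph{Quarterly Journal of Economics} 93 (1979), 189--211.

\bibitem{RS} D. Rosenfield and R. Shapiro. Optimal adaptive price search. \emph{Journal of Economic Theory} 25 (1981), 1--20.

\bibitem{Roth} M. Rothschild. Searching for the lowest price when the distribution of prices is unknown. \emph{Journal of Political Economy} 82 (1974), 689--711.

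\bibitem{SC} E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Annals of Probability} 12 (1984), 1213--1216.

\bibitem{Stahl} D. Stahl. Oligopolistic pricing with sequential consumer search. \emph{American Economic Review} 79 (1989), 700--712.

\bibitem{Weitz} M. Weitzman. Optimal search for the best alternative. \emph{Econometrica} 47 (1979), 641--654.

\end{thebibliography}

\end{document}
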